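# The Value of Remote Sensing for a Canadian Traveler on Random Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP) with sensing, an agent crosses a known graph with randomly blocked edges and may pay to learn the state of distant edges. We determine the exponent of the optimal expected cost on almost every $d$-regular map with $n$ vertices, for fixed $d\ge3$. Edges have unit length and are blocked independently with a fixed probability $0<p<(d-2)/(d-1)$. The endpoints are random, and cost is conditioned on the goal being reachable. Let $\gamma=\log_{d-1}(1/(1-p))$. The optimum is $n^{\gamma+o(1)}$ without remote sensing, and $(cn)^{\gamma/(1+\gamma)+o(1)}$ at a sensing price $1\le c\le n^\gamma$. The lower bounds hold for all policies. We also treat the $D$-dimensional hypercube with edges open with probability $D^{-\alpha}$, where $1/2<\alpha<1$. There, the cost needed with high probability is $\exp(D^{2\alpha-1+o(1)})$, both with unit-price sensing and without sensing.

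## 1 Introduction

An agent with an unreliable map can learn about a road by going there or by paying for a remote observation. Bnaya, Felner and Shimony [2009] introduced CTP with sensing to study this tradeoff. They solved special cases on disjoint paths and gave heuristics for general graphs, whose experiments suggested that sensing matters more as blockages become more common. This leaves a basic question. On a large map with many intersecting paths, how much better is the best policy that senses than the best policy that does not?

We answer this question, up to factors $n^{o(1)}$, for random regular maps under the assumptions in the abstract. If each sensing action costs $n^{a+o(1)}$, the optimal expected cost is $n^{\kappa(a)+o(1)}$, where

$$
\kappa(a)=
\begin{cases}
\max\{0,\ a+\frac{\gamma}{1+\gamma}\} & a\le 0,\\[2pt]
\frac{\gamma(1+a)}{1+\gamma} & 0\le a\le\gamma,\\[2pt]
\gamma & a\ge\gamma,\ \text{or no sensing.}
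\end{cases}
\tag{1}
$$

This is Theorem 3. The constant-cost and distance-cost models of Bnaya et al. both have $a=0$ on these maps. In both, sensing saves a factor $n^{\gamma^2/(1+\gamma)+o(1)}$. The exponent of this saving tends to $1/2$ as $p$ approaches the point where the map falls apart.

The main difficulty is the lower bound. A policy knows the whole map, may sense anywhere, and may assemble a path from pieces found in any order. We first give a short argument that applies to every graph. It already determines the growth rate of the cost on the hypercube (Theorem 1), which addresses a question of Angel et al. [2008]. We then refine the argument for random regular maps (Theorem 2) and give a policy that matches it.

## 2 The Canadian Traveler Problem with Sensing

The agent is given an undirected graph $G=(V,E)$, called the *map*, a source $s$ and a target $t$. Each edge has length 1. It is *blocked* with probability $p$ and *open* with probability $q=1-p$, independently of other edges, and its state never changes. At a vertex, the agent sees all incident edges for free. It may *move* along an open edge at cost 1. From a vertex $v$ it may also *sense* any non-incident edge $e$ at cost $SC(v,e)$. The total cost $C_{total}$ is the sum of these charges.

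We write $s\leftrightarrow t$ if an open path joins $s$ to $t$. Following Eyerich et al. [2010], we evaluate policies on instances where the goal can be reached:

$$OPT=\min_{\text{policies}}E[\,C_{total}\mid s\leftrightarrow t\,].$$

Other probabilities are unconditioned unless we say otherwise. Policies may use randomness and unlimited computation.

For an illustration of (1), put $b=d-1$. A typical vertex is about $\log_b n$ steps from $t$, and a path of that length is open with probability $n^{-\gamma}$. A walker should therefore need about $n^\gamma$ attempts. Suppose instead that it first pays to find $k$ vertices connected to $t$. A typical vertex is only $\log_b(n/k)$ steps from one of them. At price $c\ge1$ the cost becomes roughly $ck+(n/k)^\gamma$, and the best $k$ gives the middle line of (1).

### 2.1 Related work

CTP is due to Papadimitriou and Yannakakis [1991]. Fried et al. [2013] proved that its stochastic version is PSPACE-complete. They also proved that location-dependent sensing costs make it NP-hard on disjoint paths. These results concern computing a policy. Our lower bounds concern the cost of executing one.

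The closest work is that of Angel et al. [2008] on routing in faulty networks. Their *local* routers probe only edges that touch the part already reached from the source. Their *oracle* routers probe anywhere. They separate the two on a double binary tree and on the complete graph. Their local lower bound counts attempts to enter a neighborhood of the target, and this idea also underlies our bound without sensing. For the hypercube with $q=D^{-\alpha}$, they show that local routing is polynomial for $\alpha<1/2$ and needs $\exp(D^{\Omega(1)})$ probes for $\alpha>1/2$. They ask for an exponential lower bound for oracle routers in the latter range. Angel and Benjamini [2007] found the corresponding transition in metric distortion.

Our policy is a form of bidirectional search [Pohl, 1971]. On expanders whose structure is unknown, such searches have been analyzed at the $\sqrt n$ scale [Alon et al., 2024]. Here the agent can use the map to steer, and the optimal exponent at constant price is below $1/2$. We know of no earlier determination of this exponent. The saturation procedure in Section 4.1 adapts the closure operation for sparse random graphs of Shelah and Spencer [1988].

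## 3 Theoretical Results

Both lower bounds use the same observation. At some moment, the agent must single out a long stretch of its eventual path before having seen any of it.

### 3.1 A lower bound for every map

Let $W_k$ be the largest number of $k$-edge paths between two vertices of $G$.

**Lemma 1** *Let $s\ne t$ and $h\ge2$. Every policy reaches $t$ within $K$ actions with probability at most*

$$\sum_{k=1}^{h}q^kW_k+(2K+2)^2\sum_{k=h+1}^{2h}q^{k-2}W_k .$$

**Proof:** Stop the policy after $K$ actions. The *anchors* are $s$, $t$, the visited vertices, and the endpoints of sensed edges. Declare new anchors one at a time, before the corresponding observation. There are at most $2K+2$ anchors, and every observed edge touches one.

Just before declaring $z$, list the paths with $h+1$ to $2h$ edges whose ends are anchors and whose interior contains $z$ but no anchor. The history determines this list. The $k-2$ inner edges of a listed $k$-edge path are unobserved, so they are all open with conditional probability $q^{k-2}$. No path is listed twice. Hence the second term bounds the probability that some listed path is open.

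Suppose that the agent reaches $t$, and let $P$ be an open $s$–$t$ path through visited vertices. The first term covers the case where $P$ has at most $h$ edges. Otherwise $P$ initially has $h$ consecutive non-anchors, and finally it has none. Consider the anchor $z$ after which no such run remains. Just before, the maximal run containing $z$ had between $h$ and $2h-1$ vertices. With its two bordering anchors, it forms a listed open path. □

### 3.2 CTP with sensing on the hypercube

Let $G$ be the hypercube $\{0,1\}^D$. Fix $1/2<\alpha<1$, and put $q=D^{-\alpha}$ and $L=D^{2\alpha-1}$. Call a random set $\Pi$ *$\sigma$-spread* if $\Pr(F\subseteq\Pi)\le\sigma^{|F|}$ for every $F$. We use the following theorem of Frankston et al. [2021].

**Lemma 2** *There is an absolute constant $C$ with the following property. Let $\Pi$ be a $\sigma$-spread subset of a finite ground set, with at most $\ell$ elements, where $\ell\ge2$. Retain each element of the ground set independently with probability at least $C\sigma\log\ell$. Then some possible value of $\Pi$ is retained with probability at least $1/2$.*

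**Lemma 3** *Let $r=\lceil L\log^5D\rceil$. For large $D$, two adjacent vertices $x,y$ are joined by an open path with $2r+1$ edges with probability at least $1-D^{-2}$.*

**Proof:** Let $x$ and $y$ differ in coordinate $i$. Choose a uniform set $I$ of $r$ other coordinates, and two independent uniform orderings of $I$. Flip these coordinates starting from $x$ in the first order, and starting from $y$ in the second. Join the two resulting vertices by their edge in direction $i$. Let $\Pi$ be the edge set of this path.

Suppose that $F$ has no edge in direction $i$, and has $f_1\ge f_2$ edges in the two facets determined by $i$. Each edge of $F$ prescribes one entry of the corresponding ordering. Therefore

$$\Pr(F\subseteq\Pi)\le(2/D)^{f_1}(e/r)^{f_2}\le\sigma_0^{|F|},\qquad \sigma_0=\sqrt{2e/(Dr)}\ge 1/D .$$

If $F$ has one edge in direction $i$, this gives the bound $\sigma_0^{|F|-1}$. That edge also determines $I$, which gives the bound $(r/(D-1))^r\le D^{-\beta r}$ for a constant $\beta>0$. Use the latter bound when $|F|\le\beta r$ and the former otherwise. In both cases the probability is at most $(2\sigma_0)^{|F|}$. Two edges in direction $i$ are impossible. Thus $\Pi$ is $2\sigma_0$-spread.

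The open edges can be coupled to contain $k=\lceil2\log_2D\rceil$ independent samples of density $q/k$. Since $\sigma_0=O(q/\log^{5/2}D)$, Lemma 2 applies to each sample. All of them fail with probability at most $2^{-k}$. □

Lemmas 1 and 3 give bounds with the same power of $D$ in the exponent.

**Theorem 1** *Fix $1/2<\alpha<1$, let $q=D^{-\alpha}$ and $L=D^{2\alpha-1}$, and let $s\ne t$ be any vertices of the $D$-dimensional hypercube.*

*(a) If each sensing action costs at least $D^{-O(1)}$, every policy has probability $o(1)$ of reaching $t$ at cost at most $2^{L/25}$.*

*(b) A policy without remote sensing reaches $t$ at cost $\exp(O(L\log^6D))$ with probability $1-o(1)$.*

**Proof:** (a) A $k$-edge path between two vertices at distance $\Delta$ is a word in which exactly $\Delta$ specified coordinates occur an odd number of times. Choose one position for each of them, pair up the other positions, and assign a coordinate to each pair. For $k\le D$, this gives at most $k^\Delta(kD)^{(k-\Delta)/2}\le(kD)^{k/2}$ paths. Hence $q^kW_k\le(k/L)^{k/2}$, which is at most $2^{-k}$ when $k\le L/4$.

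Apply Lemma 1 with $h=\lfloor L/8\rfloor$ and $K=D^{O(1)}2^{L/25}$. The first term is $O(L^{-1/2})$. The second is at most $D^{O(1)}2^{2L/25-h}=o(1)$.

(b) Fix a shortest $s$–$t$ path in the map. With probability at least $1-1/D$, each of its edges has the detour of Lemma 3. The agent finds each detour in turn by walking over all open paths with at most $2r+1$ edges. This takes $D^{O(r)}$ moves in total. □

The hardness of local routing thus extends to oracle routers. By part (b), the true rate in this range is stretched exponential rather than $2^{\Omega(D)}$.

## 4 CTP with sensing on random regular maps

From now on, $d\ge3$ and $0<p<(d-2)/(d-1)$ are fixed. Put $b=d-1$ and $m=qb>1$, so that $q=b^{-\gamma}$ with $0<\gamma<1$. The map is a uniform $d$-regular graph on $n$ vertices, and $s,t$ are independent uniform vertices.

We use the configuration model [Bollobás, 1980]. It gives each vertex $d$ half-edges and pairs them uniformly. The result is simple with probability bounded away from zero, and is then a uniform $d$-regular graph. Upper bounds on probabilities and on nonnegative expectations therefore transfer to our maps up to a constant factor. A probability is *negligible* if it is $n^{-\omega(1)}$.

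Lemma 1 is not sharp here, because it pays for every pair of anchors. A policy can make all these pairs count, by placing its anchors at the leaves of a common subtree. We prevent this by adding anchors of our own as soon as such a concentration begins to form.

### 4.1 Saturated regions

Fix $u\in[0,1/2]$ and a sufficiently small $\varepsilon>0$. The sensing budget will be $n^u$. Constants may depend on $d,p,u,\varepsilon$, and $n$ is large. Set

$$h=\lfloor(1-u-4\varepsilon)\log_bn\rfloor,\quad H=(1-u-3\varepsilon)\log_bn,\quad H'=(1-u-2\varepsilon)\log_bn .$$

Let $e(X)$ be the number of edges inside $X\subseteq V$. Call $G$ *sparse* if $e(X)\le(1+1/H')|X|$ whenever $|X|\le n^{u+\varepsilon}$.

**Lemma 4** *$G$ is sparse with probability $1-o(1)$.*

**Proof:** A minimal violating set is connected and has minimum degree at least 2. Let it have $v$ vertices, and $g$ edges outside a rooted spanning tree. Then $2\le g\le dn^{u+\varepsilon}$ and $v<(g-1)H'$.

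Call a vertex *special* if it is the root, touches a non-tree edge, or has at least two children. Every leaf touches a non-tree edge, so there are at most $5g$ special vertices. All other vertices have exactly one child. Describe the subgraph in breadth-first order by:

- the root: $n$ choices;
- the positions of the special vertices and the roles of their half-edges: $(\log n)^{O(g)}$ choices;
- for each other vertex, the half-edge leading to its child: at most $b^v$ choices in all;
- the pairing of the $2g$ non-tree half-edges: at most $(2g)^g$ choices.

Given a description, expose the tree by following it. The $g$ prescribed pairs are then present with probability at most $n^{-g}$. After summing over $v$, the probability for a given $g$ is at most

$$n\,b^{(g-1)H'}\left(\frac{g(\log n)^{O(1)}}{n}\right)^{g}\le(\log n)^{O(g)}\,n^{-\varepsilon(g-1)} .$$

The sum over $g\ge2$ is $o(1)$. □

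Let $R\subseteq V$. A *route* from $z\notin R$ is a path with at most $h$ edges that starts at $z$ and meets $R$ exactly in its last vertex. An *ear* of $R$ is a path with 2 to $h$ edges whose ends are in $R$ and whose interior is outside $R$. Fix a constant integer $J$ with $h/H\le(J-1)/(J+1)$, and put $M=2^J$. Call $R$ *saturated* if it has no ear and every vertex outside it has at most $M$ routes.

**Lemma 5** *Let $G$ be sparse.*

*(a) Any two vertices are joined by at most $M$ paths with at most $h$ edges.*

*(b) Suppose that vertices are requested over time. A polynomial-time procedure maintains a growing saturated set $R$ that contains all requested vertices. After $k\le n^{u+\varepsilon/2}$ requests, $|R|=O(k\log n)$, and so $|R|\le n^{u+\varepsilon}$.*

**Proof:** A connected multigraph with cycle rank $i$ has at most $2^i$ paths between two given vertices. Indeed, their symmetric differences with one fixed path are distinct elements of the cycle space. Given more than $M$ paths between two vertices, repeatedly select one that has an edge not yet selected. Each selection after the first raises the cycle rank of the union. Thus some $J+1$ or fewer of the paths have a union of cycle rank at least $J$.

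(a) If the claim fails, the vertex set $X$ of such a union satisfies $|X|\le(J+1)h$ and $e(X)-|X|\ge J-1>|X|/H'$. This contradicts sparsity.

(b) Add each requested vertex to $R$, and apply two repairs until $R$ is saturated. If there is an ear, add its vertices. If some vertex has more than $M$ routes, view them as paths in the multigraph with $R$ contracted, select at most $J+1$ as above, and add their vertices.

Put $\delta(X)=|X|-(1-1/H)e(X)$. A request raises $\delta(R)$ by at most 1. A repair whose paths have $v$ new vertices and $f$ edges changes $\delta(R)$ by at most $v-f+f/H$. For an ear, $f-v=1$ and $f\le H$. For the second repair, $f-v\ge J$ and $f\le(J+1)h\le JH$. So no repair raises $\delta$, and $\delta(R)\le k$ throughout.

As long as $|R|\le n^{u+\varepsilon}$, sparsity gives

$$\delta(R)\ge|R|(1/H-1/H')\ge\varepsilon|R|/\log_bn ,$$

and hence $|R|\le(k/\varepsilon)\log_bn$. Each operation adds $O(\log n)$ vertices, so by induction the size never approaches $n^{u+\varepsilon}$. There are $O(b^h)=O(n)$ short paths from each vertex, so repairs can be found in polynomial time. □

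### 4.2 The tradeoff between moving and sensing

An agent may visit many more vertices than it can afford to sense, and we cannot request them all. We request a random sample instead. The next lemma is what makes a sample sufficient.

**Lemma 6** *As a saturated set $R$ grows, the set of routes from a vertex $z$ changes at most $(h+1)^M$ times before $z$ enters $R$.*

**Proof:** Let $c_i$ count the routes from $z$ with $i$ edges. A route disappears only if one of its proper prefixes becomes a new route. At any change, let $\ell$ be the length of a shortest new route. Then $c_i$ is unchanged for $i<\ell$, and $c_\ell$ increases. So $(c_1,\dots,c_h)$ increases lexicographically. Its entries sum to at most $M$, so it takes at most $(h+1)^M$ values. □

Let $R_0$ be the set obtained by requesting only $t$.

**Theorem 2** *Let $G$ be sparse, let $s$ be at distance more than $h$ from $R_0$, and let $K\ge n^u$. Every policy reaches $t$ within $K$ moves and $n^u$ sensing actions with probability at most*

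$$K\,n^{-\gamma(1-u)+6\varepsilon}+2n^{-\varepsilon/2}.$$

**Proof:** Let $S$ be the set of visited vertices, and run the procedure of Lemma 5 alongside the policy, starting from $R_0$. Before an edge is sensed, request its endpoints. After each move to a new vertex, toss a coin with heads probability $\rho=n^u/K$, and request that vertex on heads.

Stop before either budget is exceeded, or before the number of heads exceeds $n^{u+\varepsilon/2}/2$. The latter happens with probability at most $2n^{-\varepsilon/2}$, by Markov's inequality. Until we stop, $|R|\le n^{u+\varepsilon}$.

There are two kinds of *update*: a new vertex joins $S$, or $R$ grows to a saturated set $R'$. Every observed edge touches $S$ or has both ends in $R$. For $z\notin R$, let $A(z)$ count the vertices of $S$ joined to $z$ by a path that has at most $h$ edges and avoids $R$.

*Step 1: listing paths.* Just before each update, list the following paths. Routes are taken with respect to the current $R$.

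1. If $x\notin R$ is about to join $S$, list the routes from $x$.
2. If $R$ is about to grow to $R'$, list the routes from every $z\in R'\setminus R$.
3. For each such $z$, also take every path from $S$ to $z$ that has at most $h$ edges and avoids $R$. Extend it by each route from $z$, and list the last $h$ edges of the result.

Keep only paths that have exactly $h$ edges, all unobserved. The history determines each list, and each listed path is open with conditional probability $q^h$. Let $A^*$ be the largest value ever taken by any $A(z)$. By Lemma 5, the total number of listed paths is at most

$$MK+n^{u+\varepsilon}(M+M^2A^*).\tag{2}$$

*Step 2: success requires an open listed path.* Suppose that the agent reaches $t$. Join each visited vertex other than $s$ to the vertex from which it was first entered. Let $P$ be the $s$–$t$ path in this tree. At all times, the visited vertices of $P$ form a prefix of $P$.

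Initially $P$ has $h$ consecutive vertices outside $S\cup R$, and finally it has none. Consider the first update after which no such run remains. Just before it, let $x_1,\dots,x_\ell$ be a maximal run with $\ell\ge h$. Since $t\in R$, the run is followed on $P$ by a vertex $y$. The prefix property gives $y\in R\setminus S$.

Put $w=x_{\ell-h+1}$ and $Q=(w,\dots,x_\ell,y)$. This is an open route with $h$ unobserved edges. The update adds at least one of $w,\dots,x_\ell$ to $S\cup R$. We show that $Q$ is listed.

If the update is a visit, the prefix property forces the visited vertex to be $x_1=w$. Rule 1 applies. If $R$ grows to $R'$ and $w\in R'$, rule 2 applies.

Otherwise, let $z$ be the first vertex of $Q$ in $R'$, so that $z\in R'\setminus R$. Let $w'$ be the last vertex of $P$ before $w$ that lies in $S\cup R'$. The vertices strictly between $w'$ and $z$ include $w$ and lie outside $S\cup R'$, so there are fewer than $h$ of them. If $w'$ were in $R'$, this segment would be an ear of $R'$. Hence $w'\in S\setminus R'$, and rule 3 applies.

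*Step 3: bounding $A^*$.* Fix $z$. Call the first visit to $x$ *relevant* if, before its coin is tossed, $x$ is joined to $z$ by a path that has at most $h$ edges and avoids $R$. Since $R$ only grows, $A(z)$ is at most one plus the number of relevant visits.

If a relevant visit gets heads, then either $z$ enters $R$ or a prefix of that path, read from $z$, becomes a new route. By Lemma 6, at most $B=(h+1)^M+1$ relevant visits get heads.

Relevance is decided before the toss, so the coins of relevant visits are independent. By Chernoff's bound, $\lceil2(B+\log^2n)/\rho\rceil$ coins give at most $B$ heads with negligible probability. A union bound over $z$, together with $A^*\le n$, gives

$$E[A^*]\le(\log n)^{O(1)}K/n^u .$$

The expectation of (2) is therefore at most $Kn^{\varepsilon+o(1)}$. Multiplying by $q^h=O(n^{-\gamma(1-u)+4\varepsilon})$ completes the proof. □

## 5 Sensing policies

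We now match Theorem 2. An *open ball* around a vertex is a ball in the subgraph of open edges. Let $T$ be the smallest open ball around $t$ with at least $n^u$ vertices, or the whole open component of $t$ if there is no such ball. Then $|T|\le(d+1)n^u$, and $T=\{t\}$ when $u=0$.

**Algorithm 1** Sense around the goal, then search from the source

```
procedure GoalFirst(G, s, t, u)
{01}  if u = 0 then T = R = {t};
{02}  else
{03}     sense outward from t to determine T;
{04}     request the vertices of T (Lemma 5), obtaining R;
{05}     sense every edge inside R;
{06}  foreach x among the first n^(1-ε) vertices of a
         breadth-first search of the open edges from s
{07}     inspect the edges at x;
{08}     if x is outside R, inspect each route from x
            up to its first blocked edge;
{09}     if known open edges join x to T within h steps
{10}        travel through x and T to t, and stop;
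{11}  walk a depth-first search until t is reached;
```

When $a\ge0$, the agent inspects by walking from $s$ along the search tree and the routes, and then returning. When $a<0$, it stays at $s$ and inspects by sensing.

### 5.1 Growth of open balls

Probabilities in this subsection include the choice of $G,s,t$. As in [Janson, 2009], mark each half-edge independently with probability $\sqrt q$, and declare an edge open when both its halves are marked.

Explore the open component of a root with a first-in first-out queue of marked unpaired half-edges. A *step* removes the first half-edge and exposes its partner, which also leaves the queue if it was there. If the edge is open and reaches a new vertex, that vertex's marked unpaired half-edges join the queue. Let $Z_j$ be the queue size once all marked half-edges at open distance less than $j$ have been paired.

A step is *clean* if the partner belongs to a previously untouched vertex. The number of half-edges added by a clean step has mean $m$ and generating function

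$$f(x)=1-\sqrt q+\sqrt q\,(1-\sqrt q+\sqrt q\,x)^b .$$

Put $\mu=(m-1)/2$, and fix $m'\in(1,m)$ with $m'\ge mb^{-\varepsilon}$. Then

$$(m')^h=\Omega\big(n^{(1-\gamma)(1-u)-5\varepsilon}\big).\tag{3}$$

**Lemma 7** *Explore from $s$ or from $t$. Except with negligible probability, the following hold during the first $n^{1-\varepsilon/2}$ steps.*

*(a) After any step $i\ge\log^2n$, the queue has at least $\mu i$ elements.*

*(b) If $Z_j\ge\log^2n$, then $Z_{j+1}\ge m'Z_j$.*

*(c) Every vertex reached has open distance $O(\log^2n)$ from the root.*

**Proof:** Each step is unclean with conditional probability $O(n^{-\varepsilon/2})$. The queue size has bounded increments with conditional mean at least $m-1-o(1)$. Azuma's inequality gives (a).

For (b), $Z_{j+1}$ is at least a sum of $Z_j$ independent variables with generating function $f$, minus $2b$ times the number of unclean steps at that level. That number is dominated by a binomial variable with $Z_j$ trials and parameter $o(1)$. Hoeffding's inequality applies to both terms.

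For (c), level $j$ takes at least $Z_j/2$ steps. After $\log^2n$ steps, (a) shows that the step count grows by a factor of at least $1+\mu/2$ per level. □

**Lemma 8** *There is a constant $\theta>0$ such that $\Pr(s\leftrightarrow t\mid G,s,t)\ge\theta$ with probability $1-o(1)$.*

**Proof:** With probability $1-o(1)$, the map balls of radius $\lceil4\log_m\log n\rceil$ around $s$ and $t$ are trees. In such a tree, the second moment method shows that the root's open component has at least $\log^3n$ vertices with probability bounded away from zero. By Harris's inequality, the same holds for both components together.

It remains to show that the two components are this large and distinct with probability $o(1)$. Markov's inequality then gives the same for almost every $(G,s,t)$. By Lemma 7(a), we may assume that the queue from $t$ reaches size $n^{2/3}$ and that the component of $s$ has at least $\sqrt n$ vertices. Pause the exploration from $t$ at that size, and explore from $s$. Each step hits the paused queue with probability at least $n^{-1/3}/d$, so $\sqrt n-1$ misses have negligible probability. □

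When $s\leftrightarrow t$, let $N$ be the size of the smallest open ball around $s$ that contains a vertex within open distance $h$ of $T$. Otherwise put $N=0$.

**Lemma 9** *$E[N]\le n^{\gamma(1-u)+6\varepsilon}$. If $u>0$, then $\Pr(N>n^{1-\varepsilon})$ is negligible.*

**Proof:** Let $r$ be the radius of $T$. Explore from $t$ until $Z=Z_{r+h-1}$ is determined. This takes $O(n^ub^h)$ steps, which is within the range of Lemma 7. If $s$ has been reached, or if $Z=0$, then $N\le1$.

Otherwise explore from $s$. Each step hits one of these $Z$ half-edges with probability at least $Z/(dn)$. A hit puts the current vertex within open distance $h$ of $T$. Thus $N-1$ is dominated by a geometric variable with mean $dn/Z$, and

$$E[N]\le1+dn\,E[1/Z;\ Z\ge1].\tag{4}$$

*Case $u>0$.* If $|T|<n^u$, then $Z=0$. Otherwise Lemma 7 and (3) give, except with negligible probability,

$$Z\ge\mu(n^u-1)(m')^{h-1}=\Omega\big(n^{1-\gamma(1-u)-5\varepsilon}\big).$$

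This exceeds $n^{2\varepsilon}$ for small $\varepsilon$, and both claims follow.

*Case $u=0$.* Here we must control the chance that the component of $t$ stays thin for a long time. Let $\zeta<1$ be the smaller fixed point of $f$, and put $v=1-\sqrt q+\sqrt q\,\zeta$. Then $v=1-q+qv^b$. The inequality of arithmetic and geometric means gives

$$1/q=1+v+\dots+v^{b-1}>b\,v^{(b-1)/2}.$$

Hence $f'(\zeta)=mv^{b-1}<1/m$. Choose $\zeta'\in(\zeta,1)$ such that $f'\le1/m$ on $[0,\zeta']$. The function $f$ maps this interval into itself.

Put $y=\log^2n$ and $x=1-1/y$, and let $f_j$ be the $j$th iterate of $f$. On $[\zeta',1)$, applying $f$ multiplies the distance to 1 by at least a constant greater than 1. So the iterates of $x$ enter $[0,\zeta']$ after $O(\log y)$ steps, and

$$f_j(x)-f_j(0)\le y^{O(1)}m^{-j}.$$

Consider a branching process with offspring function $f$ and at most $d$ initial individuals. Since $x^y\ge1/4$, its $j$th generation has size in $[1,y]$ with probability at most $4d(f_j(x)-f_j(0))$.

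For $j<h$, let $\mathcal E_j$ be the event that $1\le Z_i<y$ for all $i\le j$. This event is decided within $yh$ steps. One of those steps is unclean with probability $O((yh)^2/n)$, and $m^j\le n$. Comparison with the branching process therefore gives $\Pr(\mathcal E_j)\le n^{o(1)}m^{-j}$.

If $Z\ge1$, take the largest $j<h$ for which $\mathcal E_j$ holds. Except with negligible probability, Lemma 7(b) gives $Z\ge(m')^{h-2-j}$. Consequently

$$E[1/Z;\ Z\ge1]\le n^{o(1)}\sum_{j<h}m^{-j}(m')^{j+2-h}\le n^{o(1)}(m')^{-h}.$$

The claim follows from (3) and (4). □

### 5.2 The optimal cost

Combining Theorem 2 with Lemmas 7–9 gives the main result.

**Theorem 3** *Fix $d\ge3$, $0<p<(d-2)/(d-1)$ and $a\in\mathbb R\cup\{\infty\}$. Let $G$ be a uniform $d$-regular map on $n$ vertices with unit lengths, and let $s,t$ be independent uniform vertices. Suppose that every remote sensing action costs $n^{a+o(1)}$, uniformly, where $a=\infty$ means that sensing is unavailable. Then*

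$$\frac{\log OPT}{\log n}\longrightarrow\kappa(a)$$

*in probability over $(G,s,t)$, where $\kappa$ is given by (1). For every $\eta>0$, a polynomial-time policy has conditional expected cost at most $n^{\kappa(a)+\eta}$ on a $1-o(1)$ fraction of these instances.*

**Proof:** Put

$$u=\frac{\max\{0,\ \gamma-\max\{a,0\}\}}{1+\gamma},\qquad\lambda=\gamma(1-u).$$

Then $u\le\lambda$ and $\kappa=\max\{0,\lambda+\min\{a,0\}\}$. For $a<\gamma$ we also have $u+a=\lambda+\min\{a,0\}$.

*Lower bound.* If $\kappa=0$, it suffices that $s\ne t$. Otherwise fix $0<\eta<\kappa$. A run of cost at most $n^{\kappa-\eta}$ makes at most $n^{\lambda-\eta}$ moves and $n^{u-\eta+o(1)}$ sensing actions. Apply Section 4 with $u'=\max\{0,u-\eta/2\}$ in place of $u$, with $K=n^{\lambda-\eta/2}$, and with $\varepsilon<\eta/12$.

With probability $1-o(1)$ the map is sparse. Only $O(b^h\log n)=o(n)$ vertices are then within distance $h$ of $R_0$, so Theorem 2 applies to almost every $s$. It bounds the success probability by $n^{-\eta/2+6\varepsilon}+o(1)=o(1)$. By Lemma 8, this remains $o(1)$ after conditioning on $s\leftrightarrow t$. Hence $OPT\ge(1-o(1))n^{\kappa-\eta}$.

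*Upper bound.* Run Algorithm 1 on a sparse map. Lines 3–5 run only when $a<\gamma$. They use $O(n^{u+\varepsilon})$ sensing actions, which cost at most $n^{\kappa+2\varepsilon}$.

Every vertex outside $R$ has at most $M$ routes, by saturation when $u>0$ and by Lemma 5(a) when $u=0$. Consider an open path with at most $h$ edges from $x$ to $T$. Once it enters $R$, it cannot leave, because $R$ has no ear. All its edges are therefore known after line 8. It follows that the loop has at most $N$ iterations when $s\leftrightarrow t$.

By Lemma 7(c), an iteration uses $O(\log^2n)$ moves when $a\ge0$. It uses $O(\log n)$ sensing actions when $a<0$. The final trip in line 10 takes $O(\log^2n)$ moves. The cost is always polynomial in $n$, so the exceptional event of Lemma 7 contributes $o(1)$.

Line 11 costs $O(n)$, and when $s\leftrightarrow t$ it is reached only if $N>n^{1-\varepsilon}$. For $u>0$, it contributes $o(1)$ by Lemma 9. For $u=0$, it contributes $O(n^\varepsilon E[N])$ by Markov's inequality.

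Lemma 9 now gives

$$E[\,C_{total};\ s\leftrightarrow t,\ G\text{ sparse}\,]\le n^{\kappa+8\varepsilon}.$$

By Markov's inequality and Lemmas 4 and 8, the conditional expected cost is at most $n^{\kappa+9\varepsilon}/\theta$ for a $1-o(1)$ fraction of instances. Since $\varepsilon$ is arbitrary, the theorem follows. □

Random regular graphs have diameter $O(\log n)$ with probability $1-o(1)$ [Bollobás and Fernandez de la Vega, 1982]. So a fixed positive price and a price proportional to distance both have $a=0$, as stated in the introduction.

## 6 Discussion and future work

On random regular maps, the questions of when and where to sense have a simple answer. For prices $1\le c<n^\gamma$, the agent should sense about $(n^\gamma/c)^{1/(1+\gamma)}$ edges around the goal, all before it moves. Interleaving sensing with travel, or exploring from intermediate points, cannot improve the exponent. Sensing keeps a polynomial advantage until a single observation costs about as much as the entire trip without it.

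The results determine exponents, not constant or logarithmic factors. The upper bound for the hypercube holds with high probability, and we do not claim it in expectation.

Our maps have little geometric structure, unlike the planar Delaunay graphs in the experiments of Bnaya et al. It remains open whether constant-price sensing has a polynomial advantage on planar maps near their percolation threshold. It would also be useful to know whether their free-space scheme, which senses only along the currently planned path, can attain the exponent in (1).

## References

[Alon et al., 2024] N. Alon, A. Grønlund, S. F. Jørgensen, and K. G. Larsen. Sublinear time shortest path in expander graphs. In *MFCS*, 2024.

[Angel and Benjamini, 2007] O. Angel and I. Benjamini. A phase transition for the metric distortion of percolation on the hypercube. *Combinatorica*, 27:645–658, 2007.

[Angel et al., 2008] O. Angel, I. Benjamini, E. Ofek, and U. Wieder. Routing complexity of faulty networks. *Random Structures and Algorithms*, 32:71–87, 2008.

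[Bnaya et al., 2009] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian traveler problem with remote sensing. In *IJCAI*, 2009.

[Bollobás, 1980] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1:311–316, 1980.

[Bollobás and Fernandez de la Vega, 1982] B. Bollobás and W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 2:125–134, 1982.

[Eyerich et al., 2010] P. Eyerich, T. Keller, and M. Helmert. High-quality policies for the Canadian traveler's problem. In *AAAI*, 2010.

[Frankston et al., 2021] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194:475–495, 2021.

[Fried et al., 2013] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487:1–16, 2013.

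[Janson, 2009] S. Janson. On percolation in random graphs with given vertex degrees. *Electronic Journal of Probability*, 14:86–118, 2009.

[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84:127–150, 1991.

[Pohl, 1971] I. Pohl. Bi-directional search. *Machine Intelligence*, 6:127–140, 1971.

[Shelah and Spencer, 1988] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *Journal of the American Mathematical Society*, 1:97–115, 1988.
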